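\documentclass[11pt,reqno,a4paper]{article}
\usepackage[left=3cm,right=3cm,top=2.2cm,bottom=2.2cm]{geometry}
\usepackage{amsthm,amssymb,amsmath,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\EB}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The Cost of Noise Suppression by Deterministic Controls\\
in the Stochastic Schl\"ogl Model}
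\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the steering of a one-dimensional reaction-diffusion equation with a
dissipative cubic nonlinearity and additive trace class noise to a terminal
target. The controls are deterministic and act on the whole interval. The initial
state and the target are deterministic $H^1$ functions. As the weight $\lambda$ of
the control energy tends to zero, the optimal quadratic cost is shown to be
asymptotic to a multiple of $\lambda^{1/3}\int q^{2/3}$, where $q$ is the local
intensity of the noise. We identify the constant and deduce the sharp asymptotic
trade-off between control energy and mean square error. For noise with constant
intensity and regular covariance, we also obtain the next term, at order
$\lambda^{1/2}$, and the asymptotic shape of the optimal controls. They divide the
interval into phases, in which the state is driven far upwards or far downwards
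shortly before the final time. The limiting phases minimize a sharp interface
functional with positive surface tension.
\end{abstract}

\noindent{\small\textit{Mathematics Subject Classification (2020) ---} Primary:
93E20, 60H15; Secondary: 49J45, 35K57.\\
\textit{Keywords and phrases ---} Stochastic Schl\"ogl model, open-loop control,
cheap control, variance reduction, phase separation.}

\tableofcontents

\section{Introduction}

The subject of this paper is the controlled SPDE
\begin{equation}\label{state}
\begin{cases}
\mathrm{d}u^g(t)=\big[\Delta u^g(t)+f(u^g(t))+g(t)\big]\dd t+\mathrm{d}W^Q_t
&\text{on }L^2(\Lambda),\\
u^g(0)=u^0,
\end{cases}
\end{equation}
on $\Lambda=(0,L)$ with homogeneous Neumann boundary conditions. The control $g$
is deterministic, and $f$ is a cubic polynomial with leading coefficient $-k<0$
and inflection point $\theta$. The main example is the Schl\"ogl nonlinearity
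$f(u)=ku(1-u)(u-a)$, for which $\theta=(1+a)/3$. Given deterministic
$u^0,u^T\in H^1(\Lambda)$, we set
\begin{equation}\label{cost}
J_\lambda(g):=\frac12\,\E\int_\Lambda\big(u^g(T,x)-u^T(x)\big)^2\dd x
+\frac\lambda2\int_0^T\!\!\int_\Lambda g^2\dd x\dd t,
\qquad V(\lambda):=\inf_{g\in L^2}J_\lambda(g).
\end{equation}
If $f$ were affine, a deterministic control would shift the mean and leave the
variance unchanged. We ask how much of the noise it can remove when $f$ is cubic,
at what price, and what the best way of doing so is.

Problem \eqref{state}--\eqref{cost} is the terminal cost case, without control
constraints, of the problem of Stannat and Wessels \cite{SW}. They prove existence
of optimal controls in a ball of $L^6$ and represent the gradient of the cost by a
random backward PDE. For $f(u)=u^2-u^3$, $u^0=u^T=0$ and $\lambda=0$, their
simulations produce a control that holds the state below the target, although
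without noise the zero control is optimal. They prove that noise changes the
optimal control only for a simplified scalar equation
\cite[Sections 6.2 and 6.3]{SW}. This example is the origin of our question.

Subsequent work on controlled reaction-diffusion SPDEs has mostly concerned
adapted or feedback controls; see \cite{SW2} for optimality conditions,
\cite{SVW} for approximation and \cite{HLP} for controllability. In finite
dimensions, it is known that an open-loop control can act on the covariance of a
nonlinear system through its mean. Berret and Jean \cite{BJ} and Leparoux et al.\
\cite{LBHJ} exploit this by statistical linearization, and Chertovskih et al.\
\cite{CPSA} study minimum dispersion control of diffusions. The use of large
excursions to benefit from a nonlinearity is familiar from Coron's return method
\cite{Coron} and from the controllability results in \cite{Ner}. The limit
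$\lambda\to0$ is classical for linear systems under the name of cheap control
\cite{JO}. We are not aware of an earlier result that determines even the order of
$V(\lambda)$.

Let $q(x)$ be the variance of $W^Q_1(x)$. Our first result (Theorem \ref{first})
is that for every trace class covariance $Q\neq0$
\begin{equation}\label{introfirst}
2V(\lambda)\sim\Gamma\lambda^{1/3}\quad\text{as }\lambda\to0,\qquad
\Gamma:=c_*k^{-1/3}\int_\Lambda q^{2/3}\dd x,
\end{equation}
where $c_*$ is the value of the scalar variational problem \eqref{profile}.
Consequently, the least mean square error attainable with $\|g\|_{L^2}\le\kappa$
is asymptotic to $2(\Gamma/3)^{3/2}\kappa^{-1}$ as $\kappa\to\infty$. During a
final period of order $\lambda^{1/3}$, an optimal control moves the mean to a
distance of order $\lambda^{-1/6}$, where $f$ contracts strongly, and then
returns it to the target.

At leading order, upward and downward excursions cost the same. The choice between
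them is made at the next order. If $q$ is constant and the covariance is regular
(condition \eqref{H} below), Theorem \ref{second} gives
\begin{equation}\label{introsecond}
2V(\lambda)=\Gamma\lambda^{1/3}+\sqrt{q\lambda}\,\min_{\chi\in\cX}\cF(\chi)
+o(\sqrt\lambda),\qquad
\cF(\chi):=\frac{\tau}{\sqrt k}N(\chi)-2\int_\Lambda\chi\,(u^T-\theta)\dd x.
\end{equation}
Here $\cX$ is the set of step functions $\Lambda\to\{-1,1\}$, $N(\chi)$ is the
number of jumps, and $\tau\in(0,\infty)$ is a universal constant. Along
subsequences, the direction of the excursion converges to a minimizer of $\cF$.
Each point prefers the side of the inflection point on which its target lies, and
each change of direction has a fixed price. The functional $\cF$ does not depend
on $u^0$, $T$ or the strength of the noise.

Formula \eqref{introsecond} is an asymptotic development in the spirit of
Anzellotti and Baldo \cite{AB}. Its proof follows the scheme of compactness, lower
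bound and recovery sequence from the theory of phase transitions \cite{Mod,FM}.
In our case the interface energy comes from the variance, and it is nonlocal in
space and time.

We proceed as follows. Section \ref{setting} contains the assumptions and
estimates on the fluctuations that are uniform in the control. In Section
\ref{reduction} we replace $J_\lambda$ by a deterministic functional of the mean.
Section \ref{leading} proves \eqref{introfirst}. In Section \ref{interface} we
construct the surface tension $\tau$, and Section \ref{phases} proves
\eqref{introsecond}. In Section \ref{application} we return to the example of
\cite{SW} and then take a wave front as the target.

\section{General Setting and Moment Equations}\label{setting}

Let $Q\ne0$ be a nonnegative symmetric trace class operator on $L^2(\Lambda)$. We
write $W^Q_t=\sum_j\Phi_j\beta_j(t)$ with independent Brownian motions $\beta_j$
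and $\Phi=(\Phi_j)_j\in L^2(\Lambda;\ell^2)$. Then $q=|\Phi|^2\in L^1(\Lambda)$.
For the second order expansion we will assume that
\begin{equation}\label{H}\tag{H}
q\text{ is constant and }\Phi:\Lambda\to\ell^2\text{ is Lipschitz continuous.}
\end{equation}

\begin{remark}\label{normal}
\begin{enumerate}
\item Condition \eqref{H} holds if the kernel of $Q$ is a $C^2$ function of $x-y$.
\item Replacing $u$ by $\sqrt k(u-\theta)$ and $g$ by $\sqrt kg$ multiplies $q$ and
$J_\lambda$ by $k$ and leads to
\[ f(u)=-u^3+\alpha u+\alpha_0 . \]
The substitution $u\mapsto ru(r^2t,rx)$, $g\mapsto r^3g(r^2t,rx)$ preserves this
form and replaces $(q,\lambda,J_\lambda)$ by $(r^4q,r^{-2}\lambda,rJ_\lambda)$.
Our theorems are invariant under both substitutions. In all lemmas, propositions
and proofs up to Section \ref{phases} we therefore take $k=1$ and $\theta=0$, and
under \eqref{H} also $q=1$.
\end{enumerate}
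\end{remark}

We set $\Lambda_T=(0,T)\times\Lambda$. The $L^p$ norm of a function over its domain
is denoted by $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$. Subscripts $t,s,x,y$ on
lower case functions are partial derivatives. For a bounded interval $I$, the space
\[ \cH(S,I):=H^1(0,S;L^2(I))\cap L^2(0,S;H^2(I)) \]
embeds continuously into $C([0,S];H^1(I))$ and compactly into
$C([0,S]\times\overline I)$. Let $\cH$ be the subspace of $\cH(T,\Lambda)$ with
Neumann boundary conditions. We fix a smooth $\zeta:\R\to[0,1]$ with $\zeta=1$ on
$(-\infty,1]$ and $\zeta=0$ on $[2,\infty)$.

Let $P_t$ be the Neumann heat semigroup. For $z\in C(\overline{\Lambda_T})$, the
equation $u(t)=\int_0^tP_{t-r}f(u(r))\dd r+z(t)$ has a unique continuous solution
$\mathcal S(z)$. It is global by the maximum principle, and $\mathcal S$ is $C^1$
by the implicit function theorem. In one dimension the stochastic convolution is
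continuous \cite{DZ}, and the solution of \eqref{state} for $g\in L^2(\Lambda_T)$
is
\begin{equation}\label{pathwise}
u^g=\mathcal S\Big(P_\cdot u^0+\int_0^\cdot P_{\cdot-r}g(r)\dd r
+\int_0^\cdot P_{\cdot-r}\dd W^Q_r\Big).
\end{equation}

From now on, time is counted backwards from $T$. The mean and the fluctuation are
\[ m(t,x):=\E u^g(T-t,x),\qquad v(t,x):=u^g(T-t,x)-m(t,x), \]
so that
\begin{equation}\label{split}
2J_\lambda(g)=\|m(0)-u^T\|^2+\E\|v(0)\|^2+\lambda\|g\|^2.
\end{equation}
Let $B$ be a reflected Brownian motion with generator $\Delta$, independent of the
noise, and let $\EB_x$ be the expectation over $B$ started at $x$. We often use
that its transition kernel is symmetric and preserves Lebesgue measure. For a
function $z$ of time and space, put
\[
|z|_t^2:=\int_0^tz(r,B_r)^2\dd r,\qquad G_t(z):=e^{-3|z|_t^2},\qquad
\psi^z(t,x):=\EB_xG_t(z).
\]

\begin{lemma}\label{fluct}
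There is a constant $C$, independent of $g$, such that
\begin{equation}\label{subgauss}
\E e^{\xi v(t,x)}\le e^{C\xi^2}\qquad
\text{for all }\xi\in\R,\ (t,x)\in\overline{\Lambda_T}.
\end{equation}
Moreover, $\Theta(t,x):=e^{\alpha t}\EB_x[G_t(m+v)\Phi(B_t)]$ satisfies
\begin{equation}\label{variance}
\int_{\Lambda_T}|\E\Theta|^2\le\E\|v(0)\|^2\le\int_{\Lambda_T}\E|\Theta|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Shifting $\beta$ by $\int_0^\cdot\eta$ with $\eta\in L^2(0,T;\ell^2)$ adds
$\langle\Phi,\eta\rangle$ to the control. By \eqref{pathwise}, the derivative of
$u^g$ in this direction solves
$z_t=\Delta z+f'(u^g)z+\langle\Phi,\eta\rangle$ with $z(0)=0$. The Feynman--Kac
formula gives
\[
z(T,x)=\int_0^T\langle\Theta(t,x),\eta(T-t)\rangle\dd t,\qquad
|\Theta(t,x)|^2\le CP_tq(x)\le Ct^{-1/2}.
\]
Thus $u^g(T,x)$ is Lipschitz along the Cameron--Martin space, with a deterministic
constant independent of $g$ and $x$. Such a functional belongs to
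$\mathbb D^{1,2}$, and its Malliavin derivative is given by its directional
derivatives \cite[Sections 4.5 and 5.11]{Bog}. By the Clark--Ocone formula
\cite{Nua},
\[
v(0,x)=\int_0^T\big\langle\E[\Theta(T-r,x)\mid\beta(r'),\,r'\le r],
\mathrm{d}\beta(r)\big\rangle .
\]
It\^o's isometry and Jensen's inequality give \eqref{variance}. The quadratic
variation of this integral is bounded by a constant, which gives \eqref{subgauss}
for $t=0$. The same argument applies at all other times.
\end{proof}

The next proposition allows us to use the mean in place of the control.

\begin{proposition}\label{means}
For every $g\in L^2(\Lambda_T)$ we have $m\in\cH$, $m(T)=u^0$ and
\begin{equation}\label{meaneq}
g(T-\cdot)=-m_t-m_{xx}-f(m)+3m\,\E v^2+\E v^3 .
\end{equation}
Conversely, every $m\in\cH$ with $m(T)=u^0$ is the mean for some control. For
$\lambda>0$, an optimal control $g_\lambda$ exists.
\end{proposition}

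\begin{proof}
Choose $R$ with $\mathbb P(\|u^g\|_\infty\le R)>\frac12$. By \eqref{subgauss},
$\mathbb P(|v(t,x)|\le C)>\frac12$, so $|m|\le R+C$. Hence $\E|f(u^g)|$ is bounded.
Taking expectations in the mild equation and using maximal regularity, we obtain
the first claim.

If $g_j\rightharpoonup g$ in $L^2$, then $u^{g_j}\to u^g$ uniformly almost surely,
by \eqref{pathwise} and the compact embedding of $\cH$. The preceding argument
bounds the means uniformly in $j$. By \eqref{subgauss}, all moments converge at
every $(t,x)$. The existence of $g_\lambda$ follows from Fatou's lemma and the
direct method.

Now prescribe $m$. Map $g$ to the control defined by the right-hand side of
\eqref{meaneq}, with $v$ the fluctuation of $u^g$. By \eqref{subgauss}, this map
sends $L^2$ into a ball. By dominated convergence, it sends weakly convergent
sequences to strongly convergent ones. Schauder's theorem gives a fixed point $g$.
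For this control, $m$ and the true mean are bounded solutions of the same
semilinear equation \eqref{meaneq} with the same value at $t=T$. Hence they
coincide.
\end{proof}

\section{Reduction to a Deterministic Problem}\label{reduction}

Let $\eps:=\lambda^{1/6}$. All functions in this section may depend on $\eps$, and
Landau symbols refer to $\eps\to0$. Besides the main time scale $\eps^2$, we use
\[ t_0:=\eps^{14/5},\qquad t_1:=\eps^{7/5},\qquad t_2:=\eps^{1/2}. \]
For $z\in\cH$ and $b\in H^1(\Lambda)$, define
\[
K_0(z):=\|z_t\|^2+\|z_{xx}\|^2,\quad K(z):=K_0(z)+6\|zz_x\|^2+\|z\|_6^6,\quad
H(b):=\|b_x\|^2+\tfrac12\|b\|_4^4 .
\]

\begin{lemma}\label{energy}
If one of the quantities $\|g\|^2$ and $K(m)+H(m(0))$ is $O(\eps^{-4})$, then they
differ by $O(\eps^{-8/3})$, and
\begin{equation}\label{residual}
\|g(T-\cdot)+m_t+m_{xx}-m^3\|=O(\eps^{-2/3}).
\end{equation}
\end{lemma}

\begin{proof}
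Integration by parts gives $\|m_t+m_{xx}-m^3\|^2=K(m)+H(m(0))-H(u^0)$. By
\eqref{meaneq} and \eqref{subgauss}, the norm in \eqref{residual} is at most
$C(1+K(m)^{1/6})$. Either hypothesis therefore implies $K(m)=O(\eps^{-4})$, and
both claims follow.
\end{proof}

We next remove the value of $m$ at $t=0$ within the very short time $t_0$. Using
the spectral calculus of the Neumann Laplacian, set
\[
\ell^b(t):=\frac{\sinh((t_0-t)_+\Delta)}{\sinh(t_0\Delta)}\,b,\qquad
M:=\frac{t_0\Delta}{\sinh(t_0\Delta)},\qquad
\cR(b,n):=\frac2{t_0}\langle Mb,n(t_0)\rangle ,
\]
where the multipliers are extended by continuity to the eigenvalue $0$. The
operators $M$ are contractions on $L^2(\Lambda)$ and converge strongly to the
identity.

\begin{lemma}\label{lift}
Let $\|b-u^T\|=O(\eps)$ and $\|b_x\|=O(\eps^{-2})$. Let $n\in\cH$ with $n(0)=0$,
and put $m=n+\ell^b$. Then $\|\ell^b\|_6=o(\eps^{1/3})$ and
$K_0(\ell^b)\le\|b\|^2/t_0+\|b_x\|^2$. If one of $K(m)$ and $K(n)$ is
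$O(\eps^{-4})$, then so is the other, $\cR(b,n)=o(\eps^{-4})$, and
\begin{equation}\label{lifteq}
K(m)=K(n)-\cR(b,n)+K_0(\ell^b)+o(1)\big(\eps^{-3}+\|nn_x\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
On an eigenfunction of $-\Delta$ with eigenvalue $\xi$, the multiplier $l(t)$ in
the definition of $\ell^b$ satisfies $0\le l\le e^{-\xi t}$ and $l''=\xi^2l$ on
$(0,t_0)$. Also $\int_0^{t_0}(l'^2+\xi^2l^2)=\xi\coth(\xi t_0)\le t_0^{-1}+\xi$.
This gives the bound on $K_0(\ell^b)$, and integration by parts in $t$ gives
\[ K_0(m)=K_0(n)+K_0(\ell^b)-\cR(b,n). \]
From $l\le e^{-\xi t}$ and the inequality
$\|z\|_{L^6(\Lambda)}^6\le C\|z\|_{H^1(\Lambda)}^2\|z\|_{L^2(\Lambda)}^4$ we get
\begin{equation}\label{liftbounds}
\|\ell^b\|_\infty\le C\|b\|_{H^1},\qquad\|\ell^b\|_6\le C\|b\|,\qquad
\|\ell^b\|^2\le t_0\|b\|^2 .
\end{equation}
Writing $b=u^T+(b-u^T)$, we find
$\|\ell^b\|_6=O(t_0^{1/6}+\eps)=o(\eps^{1/3})$.

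For $z\in\cH$, the identity $\int|z_x|^3=-2\int z|z_x|z_{xx}$ shows that
$\|z_x\|_3^2\le2\|z\|_6\|z_{xx}\|$. In particular
$K(z)\le C(K_0(z)+\|z\|_6^6)$, so the bounds on $K(m)$ and $K(n)$ are equivalent.
Under these bounds, $\|m\|_6+\|n\|_6=O(\eps^{-2/3})$,
$\|m_x\|_3=O(\eps^{-4/3})$ and $\|\ell^b_x\|_3=o(\eps^{-5/6})$. Therefore
\[
\|m\|_6^6-\|n\|_6^6=o(\eps^{-3}),\qquad
\|mm_x-nn_x\|\le\|\ell^b\|_6\|m_x\|_3+\|n\|_6\|\ell^b_x\|_3=o(\eps^{-3/2}),
\]
which proves \eqref{lifteq}. Finally,
$|\cR(b,n)|\le Ct_0^{-1/2}\|n_t\|=O(\eps^{-17/5})$.
\end{proof}

We can now bound the cost from below and from above in terms of $n$.

\begin{proposition}\label{lower}
Let $J_\lambda(g)=O(\eps^2)$, and put $b=m(0)$ and $n=m-\ell^b$. Then all
hypotheses of Lemma \ref{lift} hold, and
\begin{equation}\label{lowerg}
\|g\|^2\ge K(n)-\cR(b,n)-o(1)\big(\eps^{-3}+\|nn_x\|^2\big).
\end{equation}
Furthermore,
\begin{align}
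\E\|v(0)\|^2&\ge\int_0^{S\eps^2}\!\!\int_\Lambda q\,(\psi^n)^2-o(\eps^2)
&&\text{for every fixed }S>0,\label{lowerv1}\\
\E\|v(0)\|^2&\ge\int_0^{t_1}\!\!\int_\Lambda(\psi^n)^2-o(\eps^3)
&&\text{under \eqref{H}.}\label{lowerv2}
\end{align}
\end{proposition}

\begin{proof}
The first claims follow from \eqref{split} and Lemmas \ref{energy} and \ref{lift}.
For a fixed path $B$, let $\overline G_t=e^{\alpha t}\E G_t(m+v)\in[0,C]$. Then
$\E\Theta=\EB_x[\overline G_t\Phi(B_t)]$, and $\|\E\Theta\|=O(\eps)$ by
\eqref{variance}. Since $v$ is centered, Jensen's inequality gives
$\overline G_t\ge e^{-Ct}G_t(m)$. As $z\mapsto e^{-3z^2}$ is Lipschitz,
\[
\overline G_t\ge G_t(n)-CZ_t,\qquad Z_t:=\min\{1,t+|\ell^b|_t\},\qquad
\int_\Lambda\EB_xZ_t^2\dd x\le C(t^2+t_0),
\]
where we used \eqref{liftbounds}. Consequently,
\[
\sqrt q\,\psi^n\le|\E\Theta|+C\EB_x|\Phi(B_t)-\Phi(x)|+C\sqrt q\,\EB_xZ_t .
\]
The last two terms tend to zero in $L^2(\Lambda)$, uniformly for $t\le S\eps^2$.
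For the first, approximate $\Phi$ in $L^2$ by continuous functions. For the second,
use that $q\in L^1$ and that $\EB_xZ_t\le1$ tends to zero in measure. Together with
\eqref{variance}, this proves \eqref{lowerv1}.

Under \eqref{H}, we have
$\langle\Phi(B_t),\Phi(x)\rangle=1-\frac12|\Phi(B_t)-\Phi(x)|^2\ge1-C|B_t-x|^2$.
Hence
\[ |\E\Theta|\ge\langle\E\Theta,\Phi(x)\rangle\ge\psi^n-Ct-C\EB_xZ_t . \]
The norm of the error in $L^2((0,t_1)\times\Lambda)$ is
$O(t_1^{3/2}+\sqrt{t_0t_1})=O(\eps^{21/10})$. This proves \eqref{lowerv2}.
\end{proof}

\begin{proposition}\label{upper}
Let $n\in\cH$ vanish for $t=0$ and for $t\ge T/2$. Assume that
$K(n)=O(\eps^{-4})$, $\|nn_x\|^2=O(\eps^{-3})$ and
\begin{equation}\label{decay}
\sup_x\EB_xe^{-5|n|_t^2}\le C(1+t/\eps^2)^{-9/4}\qquad\text{for }t\le t_2 .
\end{equation}
Then
\[
2V(\lambda)\le\int_0^{t_2}\!\!\int_\Lambda
\Big(\EB_x\big[G_t(n)\sqrt{q(B_t)}\big]\Big)^2\dd x\dd t
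+\eps^6\big(K(n)-\cR(u^T,n)\big)+o(\eps^3).
\]
\end{proposition}

\begin{proof}
By Proposition \ref{means}, there is a control $g$ with mean
\[ m(t)=n(t)+\ell^{u^T}(t)+(2t/T-1)_+P_{T-t}u^0 . \]
We have $m(0)=u^T$, and the last summand contributes $O(1)$ to $K(m)$. Since
$t_0^{-1}=o(\eps^{-3})$, Lemmas \ref{energy} and \ref{lift} give
$\|g\|^2=K(n)-\cR(u^T,n)+o(\eps^{-3})$.

It remains to estimate the variance. Fix a path $B$. Apply Jensen's inequality with
the probability measure proportional to $|m(r,B_r)|\dd r$, and then
\eqref{subgauss}. This gives
\[
\E\exp\Big(-12\int_0^t(mv)(r,B_r)\dd r\Big)
\le\exp\Big(C\Big(\int_0^t|m(r,B_r)|\dd r\Big)^2\Big)\le e^{Ct|m|_t^2}.
\]
As $(m+v)^2\ge m^2+2mv$, we obtain
$(\E G_t(m+v)^2)^{1/2}\le e^{-(3-Ct)|m|_t^2}$. For $t\le t_2$, the numbers $|m|_t$
and $|n|_t$ differ by at most $C\sqrt{t_0}$, by \eqref{liftbounds}. For small
$\eps$, the mean value theorem now yields
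\begin{equation}\label{pathbound}
e^{\alpha t}\big(\E G_t(m+v)^2\big)^{1/2}
\le G_t(n)+C(t+\sqrt{t_0})\,e^{-\frac52|n|_t^2}.
\end{equation}
By the Minkowski and Cauchy--Schwarz inequalities and \eqref{decay},
\[
(\E|\Theta|^2)^{1/2}\le\EB_x\big[G_t(n)\sqrt{q(B_t)}\big]
+C(t+\sqrt{t_0})(1+t/\eps^2)^{-9/8}\sqrt{P_tq}.
\]
In $L^2((0,t_2)\times\Lambda)$, the first term has norm $O(\eps)$, again by
\eqref{decay}. The squared norm of the second is
$O(\eps^{9/2}+t_0\eps^2)=o(\eps^4)$. For $t\ge t_2$ we use $G_t\le G_{t_2}$ and
\eqref{pathbound} at time $t_2$, and get $\E|\Theta|^2\le C\eps^{27/8}P_tq$. The
claim follows from \eqref{variance} and \eqref{split}.
\end{proof}

\section{The Leading Order of the Optimal Cost}\label{leading}

If the dependence on $x$ is ignored, the bounds of Section \ref{reduction} lead to
the problem
\begin{equation}\label{profile}
c_*:=\inf\Big\{\int_0^\infty\Big(e^{-6\int_0^s\mu^2}+\mu'(s)^2+\mu(s)^6\Big)\dd s
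\ :\ \mu\in H^1_{\mathrm{loc}}([0,\infty)),\ \mu(0)=0\Big\}.
\end{equation}

\begin{lemma}\label{profilelemma}
Problem \eqref{profile} has a unique nonnegative minimizer $\varphi$. It is smooth,
positive on $(0,\infty)$, and $\varphi'(0)=1$. With $A(s):=6\int_0^s\varphi^2$ and
$p(s):=\int_s^\infty e^{-A}$, we have
\begin{equation}\label{EL}
\varphi''=3\varphi^5-6p\varphi,\qquad p(0)=\frac{2c_*}3,\qquad
\int_0^\infty(\varphi^3\pm\varphi')^2=\int_0^\infty(\varphi'^2+\varphi^6)
=\frac{c_*}3 .
\end{equation}
Moreover, $(2s+C)^{-1}\le\varphi(s)^2\le C/s$ for $s\ge1$, and for $0\le r\le s$
\begin{equation}\label{tails}
s|\varphi'(s)|+(1+s)^2|\varphi''(s)|\le C\varphi(s),\qquad
e^{A(r)-A(s)}\le C\Big(\frac{1+r}{1+s}\Big)^3 .
\end{equation}
\end{lemma}

\begin{proof}
The function $\min\{s,s^{-1/2}\}$ shows that $c_*<\infty$. The direct method gives
a minimizer, and we replace it by its absolute value $\varphi\not\equiv0$.
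Uniqueness follows because the functional is strictly convex in $\mu^2$; this is
the convexity argument of \cite{BBL}. The first identity in \eqref{EL} is the
Euler--Lagrange equation. It gives smoothness, and also positivity, since a zero in
$(0,\infty)$ would be a double zero.

We have $\varphi(s)\to0$ as $s\to\infty$, because $(\varphi^4)'$ and $\varphi^6$
are integrable. The function $\varphi'^2-\varphi^6+6p\varphi^2-e^{-A}$ has
derivative zero, and it vanishes since $\varphi'\in L^2$. Hence $\varphi'(0)=1$ and
$\varphi'(s)\to0$. For $\gamma=\varphi'+\varphi^3$, direct calculation gives
\[
(\gamma e^{-A/2})'=-6p\varphi e^{-A/2},\quad
(3p-\gamma\varphi)'=-2(e^{-A}+\gamma^2),\quad
\gamma^2=e^{-A}-2\varphi^2(3p-\gamma\varphi).
\]
Both differentiated functions tend to zero at infinity, so both are positive. Thus
$0<\gamma\le e^{-A/2}$. Integrating the second identity and using
$\int_0^\infty\varphi^3\varphi'=0$ proves the rest of \eqref{EL}.

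From $\gamma>0$ we get $(\varphi^{-2})'\le2$. This gives the lower bound on
$\varphi^2$ and hence the bound on $e^{A(r)-A(s)}$. Then
$\varphi'\le Cs^{-3/2}-\varphi^3$, and comparison with a large multiple of
$s^{-1/2}$ gives the upper bound. The bounds on the derivatives follow from
$\varphi'=\gamma-\varphi^3$, $\varphi'(0)=1$ and \eqref{EL}.
\end{proof}

The following form of the classical ground state substitution measures the distance
from optimality. Let $\Psi(w):=(w^2-1)^2(w^2+2)\ge|w^2-1|^3$.

\begin{lemma}
For $\mu\in H^1(0,S)$ with $\mu(0)=0$ and $w=\mu/\varphi$,
\begin{align}
\int_0^S\mu'^2&=\int_0^S\big(\varphi^2w'^2+(6p-3\varphi^4)\mu^2\big)
+\frac{\varphi'(S)}{\varphi(S)}\mu(S)^2,\label{ground}\\
\int_0^S(\mu'^2+\mu^6)&=\int_0^S\big(\varphi^2w'^2+\varphi^6\Psi(w)+6p\mu^2
-2\varphi^6\big)+\frac{\varphi'(S)}{\varphi(S)}\mu(S)^2.\label{calib}
\end{align}
Furthermore, as $S\to\infty$,
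\begin{equation}\label{cstar}
\int_0^S\big((1+A)e^{-A}-2\varphi^6\big)=c_*+O(S^{-2}\log S).
\end{equation}
\end{lemma}

\begin{proof}
Integrate
$\mu'^2-\varphi^2w'^2=(\mu^2\varphi'/\varphi)'-\mu^2\varphi''/\varphi$ and use that
$\mu(s)^2/s\to0$ as $s\to0$. This gives \eqref{ground}, and \eqref{calib} follows
from $\Psi(w)=w^6-3w^2+2$. Now take $\mu=\varphi$ and let $S\to\infty$. Since
$6\int_0^\infty p\varphi^2=\int_0^\infty Ae^{-A}$, the integral in \eqref{cstar}
over $(0,\infty)$ equals $c_*$. Lemma \ref{profilelemma} bounds the tail.
\end{proof}

For $r\ge0$, set $\varphi_r(s)=r^{1/6}\varphi(r^{1/3}s)$, $A_r(s)=A(r^{1/3}s)$ and
$p_r(s)=r^{2/3}p(r^{1/3}s)$. In convergence statements, rescaled functions are
extended by zero beyond the time horizon.

\begin{theorem}\label{first}
Let $Q\ne0$ be of trace class, let $u^0,u^T\in H^1(\Lambda)$, and let $\Gamma$ be
as in \eqref{introfirst}. As $\lambda\to0$, any optimal controls $g_\lambda$ satisfy
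\[
2V(\lambda)\sim\Gamma\lambda^{1/3},\qquad
\E\|u^{g_\lambda}(T)-u^T\|^2\sim\tfrac23\Gamma\lambda^{1/3},\qquad
\|g_\lambda\|^2\sim\tfrac13\Gamma\lambda^{-2/3},
\]
and
$\sqrt k\,\lambda^{1/6}\,|\E u^{g_\lambda}(T-\lambda^{1/3}s,x)|\to\varphi_{kq(x)}(s)$
in $L^6((0,\infty)\times\Lambda)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $r:\overline\Lambda\to(0,\infty)$ be smooth and constant
near the endpoints, and put
$n(t,x)=\eps^{-1}\zeta(t/t_2)\varphi_{r(x)}(t/\eps^2)$. By \eqref{tails},
$\varphi_{r(x)}(s)$ and its first two $x$-derivatives are $O((1+s)^{-1/2})$. Hence
\[ \eps^4K(n)\to\frac{c_*}3\int_\Lambda r^{2/3},\qquad\|nn_x\|^2=O(\eps^{-2}). \]
For large $s$ we have $\varphi_{r(x)}(s)^2\ge(2s+C)^{-1}$ uniformly in $x$, which
gives \eqref{decay}. For fixed $s$, $\EB_x[G_{\eps^2s}(n)^2]\to e^{-A_{r(x)}(s)}$
uniformly in $x$, and $P_{\eps^2s}q\to q$ in $L^1$. Proposition \ref{upper}, the
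Cauchy--Schwarz inequality and dominated convergence give
\[
\limsup_{\eps\to0}\frac{2V(\lambda)}{\eps^2}
\le c_*\int_\Lambda\Big(\frac23qr^{-1/3}+\frac13r^{2/3}\Big)\dd x .
\]
Let $r\ge\eta$ tend to $q+\eta$ in $L^1$, and then let $\eta\to0$. The right-hand
side tends to $\Gamma$.

\emph{Lower bound.} By the upper bound, Proposition \ref{lower} applies to
$g_\lambda$. Put $\mu(s,x)=\eps n(\eps^2s,x)$. This function is bounded in $L^6$ and
equals $\eps u^0$ at $s=T/\eps^2$. By scaling, \eqref{calib} also holds with
$(\varphi_q,p_q)$ in place of $(\varphi,p)$ if $q>0$, and
$|\varphi_q'/\varphi_q|\le C/s$ uniformly in $q$. So \eqref{lowerg} gives
\begin{equation}\label{l1}
\eps^4\|g_\lambda\|^2\ge\int_0^{T/\eps^2}\!\!\int_\Lambda
\big(|\mu^2-\varphi_q^2|^3+6p_q\mu^2-2\varphi_q^6\big)-o(1).
\end{equation}
Where $q=0$, the integrand is $\mu^6$ and no identity is needed. By Jensen's
inequality and convexity of the exponential,
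\[
\psi^n(\eps^2s,\cdot)^2\ge e^{-A_q(s)}
\Big(1+A_q(s)-6\int_0^sP_{\eps^2r}[\mu(r)^2]\dd r\Big).
\]
We insert this in \eqref{lowerv1} and use $\int_r^Sqe^{-A_q}\le p_q(r)$ and the
symmetry of $P_t$:
\begin{equation}\label{l2}
\eps^{-2}\E\|v(0)\|^2\ge\int_0^S\!\!\int_\Lambda
\Big(q(1+A_q)e^{-A_q}-6\mu^2P_{\eps^2s}[p_q(s)]\Big)-o(1).
\end{equation}
Since $p_q\le Cq^{2/3}$, we have $P_{\eps^2s}[p_q(s)]\to p_q$ in
$L^{3/2}((0,S)\times\Lambda)$, while $\mu^2$ is bounded in $L^3$. Add \eqref{l1}
and \eqref{l2}, let $\eps\to0$, and then let $S\to\infty$. By \eqref{cstar},
\[
\liminf_{\eps\to0}\big(2\eps^{-2}V(\lambda)-\|\mu^2-\varphi_q^2\|_3^3\big)
\ge\Gamma .
\]
This proves the asymptotics of $V$, and that $|\mu|\to\varphi_q$ in $L^6$. By Lemma
\ref{lift}, we may replace $n$ by $m$ in the last statement.

Finally, $2V(\xi\lambda)\le2V(\lambda)+(\xi-1)\lambda\|g_\lambda\|^2$ for all
$\xi>0$. Divide by $\lambda^{1/3}$, let $\lambda\to0$, and let $\xi\to1$ from either
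side. This gives $\lambda^{2/3}\|g_\lambda\|^2\to\Gamma/3$ and hence the remaining
claim.
\end{proof}

As a consequence, we obtain the best accuracy for a given budget.

\begin{corollary}\label{budget}
Under the assumptions of Theorem \ref{first},
\[
\lim_{\kappa\to\infty}\ \kappa\,
\inf\big\{\E\|u^g(T)-u^T\|^2:\|g\|\le\kappa\big\}=2(\Gamma/3)^{3/2}.
\]
In particular, $V(0)=0$ and this infimum is not attained.
\end{corollary}

\begin{proof}
Let $\lambda=(\Gamma/3)^{3/2}\kappa^{-3}$. The infimum is at least
$2V(\lambda)-\lambda\kappa^2$, which gives the lower bound. For $\xi>1$, the control
$g_{\xi\lambda}$ has norm at most $\kappa$ when $\kappa$ is large. Letting
$\xi\downarrow1$ gives the upper bound.
\end{proof}

\section{The Energy of an Interface}\label{interface}

Theorem \ref{first} does not determine the sign of the mean. In this section we
compute the price of a change of sign, which takes place on the spatial scale
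$\eps$.

Let $I$ be a bounded interval or $\R$, and let $B$ now be the reflected or free
Brownian motion on $I$ with generator $\partial_y^2$. We call $w$
\emph{admissible} on $(0,S)\times I$, $S\le\infty$, if $\varphi w$ vanishes at $s=0$
and belongs to $\cH(S',I')$ for all finite $S'\le S$ and bounded intervals
$I'\subset I$. Let $h(z):=e^{-z}-1+z\ge0$. For a bounded functional $X$ of $B$, put
\begin{equation}\label{ddef}
D(X):=(\EB_ye^{-X})^2-1+2\EB_yX=(\EB_ye^{-X}-1)^2+2\EB_yh(X).
\end{equation}
This is a function of $y$. Since $h(2z)=(e^{-z}-1)^2+2h(z)$, we have
$0\le D(X)\le\EB_yh(2X)$. We define
\begin{gather*}
e_0(w):=\varphi^2(w_s^2+w_{yy}^2)+6\varphi^4w^2w_y^2+\varphi^6\Psi(w),\qquad
X^w_s:=3\int_0^s\varphi(r)^2\big(w(r,B_r)^2-1\big)\dd r,\\
e(w):=e_0(w)+e^{-A(s)}D(X^w_s),\qquad
\cE_S(w;I):=\int_0^S\!\!\int_Ie(w)\dd y\dd s .
\end{gather*}
This energy is nonnegative, even in $w$, and zero for $w\equiv\pm1$. A
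\emph{transition} is an admissible $w$ on $(0,S)\times\R$, $S<\infty$, that equals
$\sign y$ for large $|y|$. The \emph{surface tension} is
\begin{equation}\label{tau}
\tau:=\sup_{1\le S<\infty}\tau_S,\qquad
\tau_S:=\inf\{\cE_S(w;\R):w\text{ is a transition on }(0,S)\times\R\}.
\end{equation}

\begin{lemma}\label{cells}
Let $1\le S<\infty$ and $|I|\ge2$, and let $w$ be admissible on $(0,S)\times I$.
\begin{enumerate}
\item[(i)] Let $I'\subset I$ have length $2$, and let $E=\int_0^S\int_{I'}e_0(w)$.
Then $\|\varphi w\|^2_{\cH(S,I')}\le C_S(1+E)$. Moreover,
$\min_\pm\|\varphi w\mp\varphi\|_{\cH(S,I')}\to0$ as $E\to0$, uniformly in $w$.
\item[(ii)] For $0<s\le S$,
\[
\big\||w(1)|-1\big\|^2\le C\cE_1(w;I),\qquad
\|w(s)-w(1)\|^2\le C(s^{-1}+s^2)\cE_S(w;I).
\]
\item[(iii)] If $\cE_1(w;I)\le E_0$, there is a step function
$\chi_0:I\to\{-1,1\}$ with $N(\chi_0)+\|w(1)-\chi_0\|^2\le C(E_0)$.
\end{enumerate}
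Furthermore, $\tau>0$.
\end{lemma}

\begin{proof}
By \eqref{ground} and $\mu(S)^2\le2\|\mu\|\|\mu'\|$, every admissible $z$ satisfies
\[
\|\varphi z\|_{\cH(S,I')}^2\le C_S\int_0^S\!\!\int_{I'}
\varphi^2(z_s^2+z_{yy}^2+z^2).
\]
Take $z=w$ and use $|(\varphi w)^2-\varphi^2|^3\le\varphi^6\Psi(w)$. This gives the
bound in (i). If $E\to0$, a subsequence of the functions $\varphi w$ converges
uniformly. The limit is continuous and has square $\varphi^2$, so it is
$\pm\varphi$. Taking $z=w\mp1$ completes the proof of (i).

Part (ii) follows from
$(|w(1,y)|-1)^2\le C\int_{1/2}^1(w_s^2+(|w|-1)^2)\dd s$ and from
$|\int_1^s\varphi^{-2}|\le C(s^{-1}+s^2)$.

By (i) with $S=1$, there is $c>0$ such that $E\ge c$ whenever $w(1,\cdot)$ has a
zero in $\overline{I'}$. Thus $\tau\ge\tau_1\ge c$. Moreover, a maximal family of
zeros with mutual distances at least $4$ has at most $E_0/c$ members. Let
$\chi_0=1$ within distance $4$ of these points and $\chi_0=\sign w(1,\cdot)$
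elsewhere. Then (iii) follows from (ii).
\end{proof}

Let $I_\eps:=(0,L/\eps)$. We first show that each jump costs at least $\tau$.

\begin{proposition}\label{liminf}
Let $\eps\to0$ and $S_\eps\to\infty$ along a sequence. Let $w^\eps$ be admissible on
$(0,S_\eps)\times I_\eps$, with $\cE_{S_\eps}(w^\eps;I_\eps)$ bounded. Then, along a
subsequence, $w^\eps(1,\cdot/\eps)\to\chi\in\cX$ in $L^2(\Lambda)$ and
$\liminf\cE_{S_\eps}(w^\eps;I_\eps)\ge\tau N(\chi)$.
\end{proposition}

\begin{proof}
Compactness follows from Lemma \ref{cells}(iii). Fix $S\ge1$ and disjoint
neighborhoods of the jumps of $\chi$. Consider one jump, without loss of generality
from $-1$ to $1$. By averaging over a fixed interval on each side of the jump, we
find $y^-<y^+$, with $\eps y^\pm$ in its neighborhood, such that
\[
w^\eps(1,y^\pm)\to\pm1,\qquad
\int_0^S\!\!\int_{|y-y^\pm|<\eps^{-1/2}}e_0(w^\eps)\to0 .
\]
By Lemma \ref{cells}(i), the functions $\varphi w^\eps$ are uniformly bounded on
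$(0,S)\times I_\eps$, and
\begin{equation}\label{cut}
(\varphi w^\eps)(\cdot,y^\pm+\cdot)\to\pm\varphi\quad
\text{in }\cH(S,I')\text{ for every bounded interval }I'.
\end{equation}
Define a transition $\tilde w$ by $\tilde w=w^\eps$ on $O:=(y^-,y^+)$ and
$\tilde w=\pm1+\zeta(|y-y^\pm|)(w^\eps\mp1)$ for $\pm(y-y^\pm)\ge0$. By the choice
of $y^\pm$ and \eqref{cut}, $\int_0^S\int_{\R\setminus O}e_0(\tilde w)\to0$.

To compare the nonlocal terms, extend $w^\eps$ to $\R$ by repeated even reflection.
Then $X=X_s^{w^\eps}$ and $\tilde X=X_s^{\tilde w}$ can be computed with the same
free Brownian motion. They are uniformly bounded. By \eqref{ddef}, $D(X)$ is
comparable to $\EB_yX^2$, the same holds for $\tilde X$, and
\[
D(\tilde X)\le D(X)+C\big(D(X)\,\EB_y(\tilde X-X)^2\big)^{1/2}
+C\EB_y(\tilde X-X)^2 .
\]
Let $\rho=\varphi^2((w^\eps)^2-1)$ and $\tilde\rho=\varphi^2(\tilde w^2-1)$. These
functions agree on $O$, and $\tilde\rho$ vanishes outside $(y^--2,y^++2)$. The
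Cauchy--Schwarz inequality and the symmetry and Gaussian decay of the heat kernel
give, for $s\le S$,
\[
\int_O\EB_y(\tilde X-X)^2\dd y+\int_{\R\setminus O}\EB_y\tilde X^2\dd y
\le C_S\sum_\pm\int_0^S\!\!\int_\R(\rho^2+\tilde\rho^2)\,e^{-|y-y^\pm|^2/4S}.
\]
The right-hand side tends to zero by \eqref{cut} and dominated convergence. Hence
\[ \tau_S\le\cE_S(\tilde w;\R)\le\int_0^S\!\!\int_Oe(w^\eps)+o(1). \]
Sum over the jumps and take the supremum over $S$.
\end{proof}

For the matching upper bound, an almost optimal transition has to be continued to
all times at small cost. The continuation must also keep damping the noise near its
zeros.

\begin{proposition}\label{extension}
We have $\tau<\infty$. For every $\eta>0$, there are an admissible $w$ on
$(0,\infty)\times\R$ and a constant $C$ such that
\begin{enumerate}
\item[(i)] $\cE_\infty(w;\R)\le\tau+\eta$, and $w=\sign y$ for $|y|\ge C\sqrt{1+s}$;
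\item[(ii)] $|w|\le1$ and $|w_s|+w_y^2+|w_{yy}|\le C/s$ for $s\ge C$;
\item[(iii)] $\sup_y\EB_ye^{-5|\varphi w|_s^2}\le C(1+s)^{-9/4}$ for $s\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: Thin interfaces.} Let $\chi_0:\R\to\{-1,1\}$ have at most $N$ jumps
and equal $\sign y$ for large $|y|$. Let $w^0(s,\cdot)$ be its mollification, by a
fixed nonnegative kernel, with radius $\delta\sqrt{1+s}$. Let $U_s$ be the
neighborhood of the jumps with the same radius. Then $|w^0|\le1$, $w^0=\chi_0$
outside $U_s$, and
\begin{equation}\label{w0}
|w^0_s|+(w^0_y)^2+|w^0_{yy}|\le\frac{C1_{U_s}}{1+s},\qquad
\int_\R e_0(w^0)\dd y\le C(1+s)^{-5/2},
\end{equation}
where $C$ depends only on $N$ and $\delta$. Put
$Z_{r,s}=12\int_r^s\varphi(t)^21_{U_t}(B_t)\dd t$. If $1+s\le2(1+r)$, the bound
$C(t-r)^{-1/2}$ on the transition density gives
$\EB[Z_{r,s}\mid B_r=y]\le C_0N\delta$, with a universal $C_0$. Choose $\delta$ such
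that $C_0N\delta=1-2^{-1/4}$. Khasminskii's lemma \cite{Kha} states that a bound
$c<1$ on the expectation of a nonnegative additive functional, uniform in the
starting time and point, implies the bound $(1-c)^{-1}$ on its exponential moment.
Iterating over dyadic intervals, we get
\begin{equation}\label{khas}
\sup_y\EB[e^{Z_{r,s}}\mid B_r=y]\le2\Big(\frac{1+s}{1+r}\Big)^{1/4}
\qquad\text{for }0\le r\le s .
\end{equation}
Let $Y_{r,s}=X^{w^0}_s-X^{w^0}_r$. Since $-Z_{r,s}\le4Y_{r,s}\le0$,
\[
h(4Y_{r,s})\le e^{Z_{r,s}}-1=12\int_r^s\varphi(t)^21_{U_t}(B_t)e^{Z_{t,s}}\dd t .
\]
By the Markov property and \eqref{khas},
\begin{equation}\label{thin}
\int_\R\EB_yh(4Y_{r,s})\dd y\le C\Big(\frac{1+s}{1+r}\Big)^{1/4}\sqrt{1+s}.
\end{equation}
Now $D(X_s^{w^0})\le\EB_yh(4Y_{0,s})$ and $e^{-A(s)}\le C(1+s)^{-3}$. Therefore
$\tau\le\cE_\infty(w^0;\R)<\infty$.

\emph{Step 2: Choice of a matching time.} We may assume $\eta\le1$. For large $S$,
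take a transition $\hat w$ with $\cE_S(\hat w;\R)\le\tau+\eta/2$. Let $\chi_0$ be
given by Lemma \ref{cells}(iii), and let $w^0$ be as in Step 1. In Steps 2 and 3,
constants are independent of $S$ and $\hat w$. Set
\[ F(s)=\int_\R\big(e(\hat w)+\varphi^6(\hat w-\chi_0)^2\big)\dd y . \]
Apply Hardy's inequality $\int_1^Ss^{-3}z^2\le\int_1^Ss^{-1}z_s^2$ to
$z=\hat w-\hat w(1)$. With Lemma \ref{cells}(iii), it gives $\int_1^SF\le C$.
Averaging with respect to $\mathrm{d}R/R$, we find $R\in[\sqrt S,S/2]$ such that
\begin{equation}\label{sigma}
\sigma:=RF(R)+\int_R^{2R}F+R^{-3/2}\le\frac C{\log S}.
\end{equation}
Define $w=w^0+z$, where now $z=\zeta(s/R)(\hat w-w^0)$. Then $w=\hat w$ for
$s\le R$ and $w=w^0$ for $s\ge2R$, and $z$ has bounded support in $y$.

On $(R,2R)$, the function $\varphi^2$ is comparable to $1/R$. We also have
$(\hat w-w^0)^2\le2(\hat w-\chi_0)^2+8\cdot1_{U_s}$ and
$z^6\le C(z^2+\Psi(\hat w))$. With \eqref{w0}, this gives
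\[
\int_R^{2R}\!\!\int_\R\big(\varphi^2(z_s^2+z_{yy}^2)+\varphi^6(z^2+z^6)\big)
\le C\sigma .
\]
This integral controls the remaining terms of $e_0(w)$. Indeed,
$\Psi(w)\le C(1_{U_s}+z^2+z^6)$ and
$w^2w_y^2\le C(1+z^2)(s^{-1}1_{U_s}+z_y^2)$, while
\[
\varphi^4\int_\R(1+z^2)z_y^2=-\varphi^4\int_\R(z+z^3/3)z_{yy}
\le\int_\R\big(\varphi^2z_{yy}^2+\varphi^6(z^2+z^6)\big).
\]
Using \eqref{w0} for $s\ge2R$, we conclude that
\begin{equation}\label{localtail}
\int_R^\infty\!\!\int_\R e_0(w)\le C\sigma .
\end{equation}

\emph{Step 3: The nonlocal term.} For $s\ge R$, write $X_s^w=X+Y$ with
$X=X_R^{\hat w}$. Split $Y=Y'+Y''$ into the contributions of the times before and
after $2R$. Then $Y'\ge-C$, and $Y''=Y_{2R,s}$ if $s\ge2R$. Let $\Xi=e^{-X}$ and
$\Upsilon=\EB[e^{-Y}\mid B_r,\,r\le R]$. By \eqref{khas},
$|\Upsilon-1|\le C(s/R)^{1/4}$. Put $\Pi=\EB_y[(\Xi-1)(\Upsilon-1)]$. We have
\begin{align*}
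\EB_ye^{-X-Y}-1&=(\EB_ye^{-X}-1)+(\EB_ye^{-Y}-1)+\Pi,\\
\EB_yh(X+Y)&=\EB_yh(X)+\EB_yh(Y)+\Pi,
\end{align*}
and hence $D(X+Y)\le3D(X)+3D(Y)+3\Pi^2+2|\Pi|$.

Since $(1-\Xi)_+^2\le2h(X)$,
\[ \EB_y|\Xi-1|=\EB_y(\Xi-1)+2\EB_y(1-\Xi)_+\le3D(X)^{1/2}. \]
Thus $\Pi^2\le C(s/R)^{1/2}D(X)$. Next, $(\Xi-1)^2\le Ch(X)$ on $\{\Xi\le2\}$ and
$\Xi-1\le Ch(X)$ on $\{\Xi>2\}$. Therefore
$|\Pi|\le C(s/R)^{1/4}D(X)+\EB_y(\Upsilon-1)^2$. Both $D(Y)$ and
$\EB_y(\Upsilon-1)^2$ are at most $\EB_yh(2Y)$. By convexity and $Y'\ge-C$, we have
$h(2Y)\le CY'^2+h(4Y'')$. Altogether,
\[ D(X^w_s)\le C(s/R)^{1/2}D(X)+C\EB_yY'^2+C\EB_yh(4Y''). \]
By \eqref{localtail},
\[
\int_\R\EB_yY'^2\dd y\le9R\int_R^{2R}\!\!\int_\R\varphi^4(w^2-1)^2\le CR^2\sigma .
\]
Together with \eqref{thin} and \eqref{tails}, this yields
\[
\int_R^\infty\!\!\int_\R e^{-A(s)}D(X^w_s)
\le C\big(RF(R)+\sigma+R^{-3/2}\big)\le C\sigma .
\]

\emph{Step 4: Conclusion.} We have shown that
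$\cE_\infty(w;\R)\le\tau+\eta/2+C\sigma$. By \eqref{sigma}, we can fix $S$ so that
$C\sigma\le\eta/2$. Then (i) and (ii) hold with a constant depending on $\hat w$
and $R$. For $s\ge2R$,
\[ \EB_ye^{-5|\varphi w|_s^2}\le e^{-\frac56(A(s)-A(2R))}\,\EB_ye^{Z_{2R,s}}, \]
so (iii) follows from \eqref{tails} and \eqref{khas}.
\end{proof}

\section{Phase Separation of Optimal Controls}\label{phases}

We now combine the interface energy with the reduction of Section \ref{reduction}.
Since $\tau>0$, the functional $\cF$ in \eqref{introsecond} attains its minimum on
$\cX$.

\begin{theorem}\label{second}
In addition to the assumptions of Theorem \ref{first}, let \eqref{H} hold. Then, as
$\lambda\to0$,
\[
2V(\lambda)=c_*L\Big(\frac{q^2\lambda}k\Big)^{1/3}
+\sqrt{q\lambda}\,\min_{\cX}\cF+o(\sqrt\lambda).
\]
Let $g_\lambda$ be optimal controls and $\eps=(\lambda/(kq))^{1/6}$. Every sequence
$\lambda\to0$ has a subsequence along which, for some minimizer $\chi$ of $\cF$,
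\begin{align}
\sqrt k\,\eps\,\E u^{g_\lambda}(T-\eps^2s,x)&\to\chi(x)\varphi(s)
&&\text{in }L^6((0,\infty)\times\Lambda),\label{limitstate}\\
\sqrt{\lambda/q}\;g_\lambda(T-\eps^2s,x)&\to\chi(x)\big(\varphi(s)^3-\varphi'(s)\big)
&&\text{in }L^2((0,\infty)\times\Lambda).\label{limitcontrol}
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: Rescaling.} Put $s_i=t_i/\eps^2$, so that $s_0=\eps^{4/5}$,
$s_1=\eps^{-3/5}$ and $s_2=\eps^{-3/2}$. To $n\in\cH$ with $n(0)=0$ we associate
\[ \nu(s,y)=\eps\,n(\eps^2s,\eps y),\qquad w=\nu/\varphi,\qquad y\in I_\eps . \]
Then $\eps^3K(n)$ is the integral of
$j(\nu):=\nu_s^2+\nu_{yy}^2+6\nu^2\nu_y^2+\nu^6$, and
$\eps^3\|nn_x\|^2=\|\nu\nu_y\|^2$. By Brownian scaling,
$\psi^n(\eps^2s,\eps y)^2=e^{-A(s)}(D(X_s^w)+1-2\EB_yX_s^w)$. Using \eqref{calib}
and the invariance of Lebesgue measure, we obtain
\begin{align}
\int_0^S\!\!\int_{I_\eps}j(\nu)
&=\int_0^S\!\!\int_{I_\eps}\big(e_0(w)+6p\nu^2-2\varphi^6\big)
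+\frac{\varphi'(S)}{\varphi(S)}\|\nu(S)\|^2,\label{id1}\\
\frac1{\eps^3}\int_0^{S\eps^2}\!\!\int_\Lambda(\psi^n)^2
&=\int_0^S\!\!\int_{I_\eps}\Big(e^{-A}\big(D(X^w_s)+1+A\big)
-6\big(p-p(S)\big)\nu^2\Big).\label{id2}
\end{align}
Furthermore,
$\eps^3\cR(b,n)=2s_0^{-1}\varphi(s_0)\langle Mb,w(s_0,\cdot/\eps)\rangle$. Suppose
that $b\to u^T$ in $L^2$. Since $\varphi'(0)=1$ and $\eps/s_0\to0$, Lemma
\ref{cells}(ii) gives
\begin{equation}\label{cross}
\eps^3\cR(b,n)=2\langle u^T,w(1,\cdot/\eps)\rangle
+o(1)\big(1+\cE_1(w;I_\eps)\big),
\end{equation}
as well as $|\langle u^T,w(1,\cdot/\eps)\rangle|\le C+o(1)\cE_1(w;I_\eps)$.

\emph{Step 2: Upper bound.} Fix $\chi\in\cX$ and $\eta>0$, and take $w$ from
Proposition \ref{extension}. Set $w^\eps(s,y)=\chi(x_i+)\,w(s,y-x_i/\eps)$, where
$x_i$ is the jump of $\chi$ nearest to $\eps y$. If $\chi$ has no jump, set
$w^\eps=\chi$. For $s\le2s_2$, we have $w^\eps(s,y)=\chi(\eps y)$ at distance more
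than $C\eps^{-3/4}$ from the points $x_i/\eps$. For small $\eps$, the function
$\nu=\zeta(s/s_2)\varphi w^\eps$ therefore corresponds to some $n\in\cH$ that
vanishes for $t\ge T/2$.

For any fixed $c>0$, the probability that $B$ moves by more than $c/\eps$ before
time $s_2$ is $O(e^{-c'/\sqrt\eps})$ with $c'>0$. Take $c$ small. Outside this
event, a path either stays near a single interface and does not reach the boundary,
or it only visits points where $|w^\eps|=1$. In addition, $|X_s^{w^\eps}|$ and
$\exp(-X_s^{w^\eps})$ are bounded by a power of $1/\eps$, and likewise for $w$.
Proposition \ref{extension} thus gives \eqref{decay} and
\[ \cE_{s_2}(w^\eps;I_\eps)\le(\tau+\eta)N(\chi)+o(1). \]

Add \eqref{id1} and \eqref{id2} with $S=s_2$. Since $\nu^2\le C/(1+s)$, the boundary
term and the term containing $p(s_2)$ are $O(\eps^{-1}s_2^{-2}\log s_2)=o(1)$. By
Proposition \ref{extension}(ii), so is the integral of $j(\nu)$ over $s\ge s_2$.
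With \eqref{cstar}, we get
\[
\frac1{\eps^3}\int_0^{t_2}\!\!\int_\Lambda(\psi^n)^2+\eps^3K(n)
\le\frac{c_*L}\eps+(\tau+\eta)N(\chi)+o(1).
\]
In particular $K(n)=O(\eps^{-4})$. Also $\|\nu\nu_y\|=O(1)$, by the bound on
$\cE_{s_2}$. So Proposition \ref{upper} applies. Since
$w^\eps(1,\cdot/\eps)\to\chi$ in $L^2$, and $\chi$ and $\eta$ are arbitrary,
\eqref{cross} gives
\begin{equation}\label{limsup}
\limsup_{\eps\to0}\eps^{-3}\big(2V(\lambda)-c_*L\eps^2\big)\le\min_{\cX}\cF .
\end{equation}

\emph{Step 3: Lower bound.} Apply Proposition \ref{lower} to $g_\lambda$, and let
$w^\eps$ be associated with the resulting $n$. Insert \eqref{id1} with $S=T/\eps^2$
in \eqref{lowerg}, and \eqref{id2} with $S=s_1$ in \eqref{lowerv2}. The integrals
involving $p$ have a nonnegative sum. The boundary term is $O(\eps^3)$, because
$n(T)=u^0$. The errors from \eqref{cstar} are $O(\eps^{-1}s_1^{-2}\log s_1)=o(1)$.
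The term $o(1)\|\nu\nu_y\|^2$ is absorbed by the integral of $e_0(w^\eps)$. With
\eqref{cross}, we obtain
\[
\eps^{-3}\big(2V(\lambda)-c_*L\eps^2\big)
\ge(1-o(1))\,\cE_{s_1}(w^\eps;I_\eps)
-2\langle u^T,w^\eps(1,\cdot/\eps)\rangle-o(1).
\]
By \eqref{limsup} and the bound after \eqref{cross}, the energies
$\cE_{s_1}(w^\eps;I_\eps)$ are bounded. By Proposition \ref{liminf}, every sequence
$\eps\to0$ has a subsequence along which $w^\eps(1,\cdot/\eps)\to\chi\in\cX$ and the
lower limit of the right-hand side is at least $\cF(\chi)$. This proves the
expansion of $V$ and shows that $\chi$ minimizes $\cF$.

\emph{Step 4: Profiles.} By Lemma \ref{cells}(ii), $w^\eps(s,\cdot/\eps)\to\chi$ in
$L^2(\Lambda)$ for every $s>0$. So $\eps n(\eps^2s,x)\to\chi(x)\varphi(s)$ locally
in measure. The absolute values converge in $L^6$ by Theorem \ref{first}. Since
$\|m-n\|_6\to0$, this proves \eqref{limitstate}.

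Let $\mu(s,x)=\eps m(\eps^2s,x)$. By \eqref{residual}, the rescaled control
$\eps^3g_\lambda(T-\eps^2s,x)$ equals $\mu^3-\mu_s-\eps^2\mu_{xx}$ up to an error
that tends to zero in $L^2$. Hence it converges to $\chi(\varphi^3-\varphi')$ in the
sense of distributions. By Theorem \ref{first}, its squared norm
$\eps^4\|g_\lambda\|^2$ tends to $c_*L/3$. By \eqref{EL}, this is the squared norm
of the limit, and \eqref{limitcontrol} follows.
\end{proof}

\begin{remark}
We have no closed formulas for $c_*$ and $\tau$ beyond \eqref{profile} and
\eqref{tau}. The results do not cover running costs, localized controls or
multiplicative noise.
\end{remark}

\section{Application to the Stochastic Schl\"ogl Model}\label{application}

We minimize $\cF$ in two examples. The first has a single phase, and in the second
an interface can appear.

\subsection{Returning to an Unstable Steady State}

Let $f(u)=u^2-u^3$ and $u^0=u^T=0$, as in \cite[Section 6.2]{SW}. Then $k=1$ and
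$\theta=1/3$. Without noise, the zero control is optimal.

\begin{corollary}
For every trace class $Q\neq0$, the functional $J_0$ has no minimizer in $L^2$. The
zero control is not optimal for $J_\lambda$ if $\lambda$ is small, nor for $J_0$ on
the set $\{\|g\|_6\le\kappa\}$ if $\kappa$ is large. Under \eqref{H},
\[
2V(\lambda)=c_*L(q^2\lambda)^{1/3}-\tfrac23L\sqrt{q\lambda}+o(\sqrt\lambda),
\]
and \eqref{limitstate}--\eqref{limitcontrol} hold with $\chi\equiv-1$, without
passing to a subsequence.
\end{corollary}

\begin{proof}
By Corollary \ref{budget}, $J_0$ is positive and has infimum zero. It is continuous
on $L^2$ by the one-sided Lipschitz property of $f$, and $L^6$ is dense in $L^2$.
This gives the first two statements. The functional
$\cF(\chi)=\tau N(\chi)+\frac23\int_\Lambda\chi$ has the unique minimizer
$\chi\equiv-1$, so the rest follows from Theorem \ref{second}.
\end{proof}

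Thus, under \eqref{H} and in the limit of small $\lambda$, the optimal excursion
lies below the target, in agreement with the simulations in \cite{SW}.

\subsection{Steering to a Wave Front}

Let $f(u)=ku(1-u)(u-a)$ with $a\in(0,1)$. Let $u^T$ be strictly increasing, and put
\[
\mathcal A:=\min\Big\{\int_\Lambda(u^T-\theta)_+\dd x,\
\int_\Lambda(\theta-u^T)_+\dd x\Big\},\qquad\theta=\frac{1+a}3 .
\]

\begin{corollary}
Assume \eqref{H}. If $4\sqrt k\,\mathcal A<\tau$, every limit $\chi$ in Theorem
\ref{second} is constant. If $4\sqrt k\,\mathcal A>\tau$, then
\eqref{limitstate}--\eqref{limitcontrol} hold with $\chi=\sign(u^T-\theta)$,
without passing to a subsequence.
\end{corollary}

\begin{proof}
The better of the two constant functions has
$\cF=4\mathcal A-2\|u^T-\theta\|_1$. A nonconstant $\chi$ has
$\cF(\chi)\ge\tau/\sqrt k-2\|u^T-\theta\|_1$. If $\mathcal A>0$, equality holds
exactly for $\chi=\sign(u^T-\theta)$.
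\end{proof}

For the traveling wave profile $u^T(x)=(1+e^{-\sqrt{k/2}\,(x-L/2)})^{-1}$, we have
$\mathcal A\to0$ as $L\to0$ and $\mathcal A\to\infty$ as $L\to\infty$. On a short
interval, the limiting control moves the whole front in one direction. On a long
interval, it pulls the two sides of the front apart before restoring them. The
interface lies where the target crosses the inflection point $(1+a)/3$.

\begin{thebibliography}{99}

\bibitem{AB} G.~Anzellotti and S.~Baldo, Asymptotic development by
$\Gamma$-convergence, \emph{Appl. Math. Optim.} 27 (1993), 105--123.

\bibitem{BBL} R.~Benguria, H.~Brezis and E.~H.~Lieb, The Thomas--Fermi--von
Weizs\"acker theory of atoms and molecules, \emph{Comm. Math. Phys.} 79 (1981),
167--180.

\bibitem{BJ} B.~Berret and F.~Jean, Efficient computation of optimal open-loop
controls for stochastic systems, \emph{Automatica} 115 (2020), 108874.

\bibitem{Bog} V.~I.~Bogachev, \emph{Gaussian Measures}, American Mathematical
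Society, 1998.

\bibitem{CPSA} R.~Chertovskih, N.~Pogodaev, M.~Staritsyn and A.~P.~Aguiar, On
minimum-dispersion control of nonlinear diffusion processes, arXiv:2405.07676.

\bibitem{Coron} J.-M.~Coron, \emph{Control and Nonlinearity}, American Mathematical
Society, 2007.

\bibitem{DZ} G.~Da Prato and J.~Zabczyk, \emph{Stochastic Equations in Infinite
Dimensions}, 2nd ed., Cambridge University Press, 2014.

\bibitem{FM} I.~Fonseca and C.~Mantegazza, Second order singular perturbation models
for phase transitions, \emph{SIAM J. Math. Anal.} 31 (2000), 1121--1143.

\bibitem{HLP} V.~Hern\'andez-Santamar\'ia, K.~Le Balc'h and L.~Peralta, Global
null-controllability for stochastic semilinear parabolic equations,
arXiv:2010.08854.

\bibitem{JO} A.~Jameson and R.~E.~O'Malley, Jr., Cheap control of the time-invariant
regulator, \emph{Appl. Math. Optim.} 1 (1975), 337--354.

\bibitem{Kha} R.~Z.~Khasminskii, On positive solutions of the equation
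$\mathfrak Au+Vu=0$, \emph{Theory Probab. Appl.} 4 (1959), 309--318.

\bibitem{LBHJ} C.~Leparoux, R.~Bonalli, B.~H\'eriss\'e and F.~Jean, Statistical
linearization for robust motion planning, arXiv:2303.01288.

\bibitem{Mod} L.~Modica, The gradient theory of phase transitions and the minimal
interface criterion, \emph{Arch. Rational Mech. Anal.} 98 (1987), 123--142.

\bibitem{Ner} V.~Nersesyan, Approximate controllability of nonlinear parabolic PDEs
in arbitrary space dimension, arXiv:1901.04890.

\bibitem{Nua} D.~Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed.,
Springer, 2006.

\bibitem{SVW} W.~Stannat, A.~Vogler and L.~Wessels, Neural network approximation of
optimal controls for stochastic reaction-diffusion equations, \emph{Chaos} 33
(2023), 093118.

\bibitem{SW} W.~Stannat and L.~Wessels, Deterministic control of stochastic
reaction-diffusion equations, \emph{Evol. Equ. Control Theory} 10 (2021), 701--722;
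arXiv:1905.09074.

\bibitem{SW2} W.~Stannat and L.~Wessels, Peng's maximum principle for stochastic
partial differential equations, \emph{SIAM J. Control Optim.} 59 (2021),
3552--3573.

\end{thebibliography}

\end{document}
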